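\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Non-Hermitian deformations of Wigner matrices and Gumbel]{\bf Gumbel law and optimal Berry--Esseen bound for the extreme eigenvalues of smooth Wigner matrices with a regular non-Hermitian deformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $W$ be an $n\times n$ complex Hermitian Wigner matrix whose entries have a sufficiently smooth density. Let $A$ be a bounded deterministic matrix, not necessarily normal, whose anti-Hermitian part has variance bounded below. We prove that the extreme eigenvalues of $A+W$ beyond a regular part of the spectral edge form, in total variation, a Poisson process with an explicit intensity. The error is smaller than every power of $1/\log n$. Suppose that there are no outliers and that the edge touches the relevant circle or line quadratically, at finitely many points with a common slope. Then the spectral radius, or the rightmost eigenvalue, has Gumbel fluctuations, and its normalized distribution function satisfies
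$$\lim_{n\to\infty}\frac{\log s_n}{(\log\log s_n)^2}\sup_{x\in\R}|F_n(x)-e^{-e^{-x}}|=\frac{25}{32e}$$
with an explicit $s_n\asymp\sqrt n$. The best affine normalization gives exactly the order $1/\log n$. We verify the assumptions for the narrowest and the broadest resonance of a chaotic system with a positive fraction of open channels. For Gaussian $W$ and any Hermitian $\Gamma$ we also show that the imaginary parts of the eigenvalues of $W+i\Gamma$ have exactly the joint law of the level velocities of $W+\Gamma$.
\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60G55.

\section{Introduction}

Let $(x_{jk})_{1\le j,k\le n}$ be independent real random variables with a common density $f$ of mean $0$ and variance $1$. Let $W$ be the Hermitian matrix with $W_{jj}=x_{jj}/\sqrt n$ and $W_{jk}=(x_{jk}+ix_{kj})/\sqrt{2n}$ for $j<k$. We assume that, for a constant $C_0$,
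\begin{equation}\label{smooth}
f(x)\le C_0e^{-|x|^{1/C_0}},\qquad |f^{(j)}(x)|\le\big(C_0j(1+|x|)\big)^{C_0j}f(x),\quad j\ge1.
\end{equation}
This holds whenever $\log f$ is a polynomial, in particular for the Gaussian unitary ensemble (GUE). For a matrix $X$ write $\av X=n^{-1}\Tr X$, $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/2i$. Let $A$ be a deterministic $n\times n$ matrix with
\begin{equation}\label{hypA}
\|A\|\le C_0,\qquad \av{(\im A)^2}-\av{\im A}^2\ge 1/C_0 .
\end{equation}
We study the outermost of the eigenvalues $\zeta_1,\dots,\zeta_n$ of
$$M=A+W.$$

The randomness in $M$ is Hermitian, and the loss of Hermiticity is deterministic. The Dirac operator of quantum chromodynamics at nonzero chemical potential has this structure, and Stephanov's chiral model \cite{Ste} retains it. Osborn \cite{Osb} obtained a solvable chiral ensemble by making the anti-Hermitian part Gaussian as well. The matrix $M$ is the limit of chiral ensembles with general means when the number $v$ of zero modes is large. Indeed, let $P$ be an $(n+v)\times n$ standard complex Gaussian matrix, and let $A_1,A_2$ be $(nv)^{1/4}A$ and $(nv)^{1/4}I$, padded with zero rows. For fixed $n$ and $v\to\infty$, the matrix $((P+A_2)^*(P+A_1)-v)/\sqrt{nv}$ converges in law to $A+W$ with $W$ Gaussian.

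The case $A=-i\gamma\Pi$, with $\Pi$ an orthogonal projection, is the standard model of chaotic scattering \cite{FS}. The rank of $\Pi$ is the number of open channels, and the $-\im\zeta_j$ are the resonance widths. When the rank is proportional to $n$, Haake \emph{et al.} \cite{Haa} found a gap between the resonances and the real axis. The narrowest resonance then governs the long-time decay.

For rotation invariant determinantal ensembles, the Gumbel law for the spectral radius goes back to Rider \cite{Rid}. It rests on Kostlan's observation \cite{Kos} that the moduli are distributed like independent variables. In this way Chang, Jiang and Qi \cite{CJQ} treated Osborn's ensemble at maximal non-Hermiticity. Ma and Wang \cite{MW} then found the exact rate: the Kolmogorov distance is asymptotic to $(\log\log s)^2/(2e\log s)$, where $s=n(n+v)/(2n+v)$. They suggested that the factor $1/\log s$ is universal, and that the power of $\log\log s$ depends on the normalization.

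The rightmost eigenvalue of determinantal ensembles is treated in \cite{AB,Ben,CESX,MM}. For matrices with i.i.d.\ complex entries the Gumbel law is due to Cipolloni, Erd\H os and Xu \cite{CEX}, and its rate to Hu and Ma \cite{HM}. Local edge statistics of deformed i.i.d.\ matrices are obtained in \cite{CCEJ,LZ}. In all these works the noise itself is non-Hermitian. For Hermitian noise, the limiting Brown measure is known \cite{HH,Zho}, and the extreme eigenvalues have been studied for a deformation of rank one \cite{FKP}. We know of no earlier limit law for them when $A$ is deterministic and of rank proportional to $n$, even for the GUE.

To state the results, let $G=G(\omega)=(\omega-A)^{-1}$ and set
\begin{gather*}
g=\av G,\qquad z(\omega)=\omega+g,\qquad \delta=1-\av{GG^*},\qquad \alpha=1-\av{G^2},\\
\eta=\av{G^2G^*},\qquad h=\av{(GG^*)^2},\qquad \sigma^2=h+2\re(\eta^2/\alpha).
\end{gather*}
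On $\{\delta\ge0\}$ the map $\omega\mapsto z(\omega)$ is injective and $\sigma^2>0$ (see Lemma \ref{det}), so we may regard these quantities as functions of $z$. The spectral edge is the curve $\delta=0$, and $\eta/\alpha=\partial_z\delta$. Put
\begin{equation}\label{intensity}
\theta(z)=\frac{\sqrt n\,\delta}{\sigma},\qquad \varrho(z)=\frac{n|\eta|^2}{\pi|\alpha|^2\sigma^2}\big(1-\Phi(\theta)\big),\qquad \nu(D)=\int_D\varrho(z)\,d^2z,
\end{equation}
where $\Phi$ is the standard normal distribution function. The \emph{regular exterior} is the set
$$\mathcal D_n=\Big\{z(\omega):\ |z|\le C_0+4,\ \ \|G\|\le C_0,\ \ |\eta|+\delta\ge\frac1{C_0},\ \ \theta\ge\frac{\sqrt{\log n}}{C_0}\Big\}.$$
Let $\epsilon_n=\exp(-(\log\log n)^{3/2})$. Below, $C$ and $c$ are positive constants depending only on $C_0$.

\begin{thm}\label{main}
Assume \eqref{smooth} and \eqref{hypA}, and let $D\subset\mathcal D_n$ be a Borel set. If $\nu(D)\le(\log\log n)^{3/2}$, then the point process of the eigenvalues of $A+W$ in $D$ is within total variation distance $C\epsilon_n$ of the Poisson process on $D$ with intensity $\varrho$. Whatever the value of $\nu(D)$,
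$$\big|\PP(\text{no }\zeta_j\text{ lies in }D)-e^{-\nu(D)}\big|\le C\epsilon_n.$$
\end{thm}

Now let $\varphi(z)=|z|$, or $\varphi(z)=\re(e^{-i\phi}z)$ for a fixed angle $\phi$, and set $R_n=\max_j\varphi(\zeta_j)$. The next condition excludes outliers and asks the edge to touch a level curve of $\varphi$ quadratically.

\begin{itemize}
\item[\bf(R)] There are a number $r_n$, with $r_n\ge1/C_0$ if $\varphi=|\cdot|$, and points $\xi_1,\dots,\xi_p$ of $\{\varphi=r_n\}$ at mutual distance at least $1/C_0$, such that $\delta(\xi_i)=0$ and the following holds. Every $z$ with $\varphi(z)\ge r_n$ and $|z|\le C_0+4$ equals $z(\omega)$ for some $\omega$ with
$$\|G\|\le C_0,\qquad C_0\,\delta\ge\varphi(z)-r_n+\min_i|z-\xi_i|^2.$$
The slope $b_n=2|\eta|/(|\alpha|\sigma)$ is the same at all the $\xi_i$.
\end{itemize}
The last requirement is empty when $p=1$. Let $\kappa_i$ be the second derivative of $\delta/\sigma$ at $\xi_i$ with respect to arc length on $\{\varphi=r_n\}$. Define
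$$s_n=\sqrt n\Big(\frac{b_n}{4\pi}\sum_{i=1}^p\kappa_i^{-1/2}\Big)^2,\qquad \Xi(u)=\int_u^\infty\!\!\int_\R\big(1-\Phi(x+y^2/2)\big)\,dy\,dx,$$
$$X_n=\sqrt{\log s_n}\Big(\sqrt n\,b_n(R_n-r_n)-\sqrt{\log s_n}+\frac{5\log\log s_n}{4\sqrt{\log s_n}}\Big).$$
Let $F_n$ be the distribution function of $X_n$, and let $\Lambda(x)=e^{-e^{-x}}$.

\begin{thm}\label{main2}
Assume \eqref{smooth}, \eqref{hypA} and {\rm(R)}. Then $c\sqrt n\le s_n\le C\sqrt n$ and
\begin{equation}\label{allorders}
\sup_{u\in\R}\Big|\PP\big(\sqrt n\,b_n(R_n-r_n)\le u\big)-e^{-\sqrt{s_n}\,\Xi(u)}\Big|\le C\epsilon_n .
\end{equation}
In particular $X_n$ converges weakly to $\Lambda$, and
\begin{equation}\label{BE}
\lim_{n\to\infty}\frac{\log s_n}{(\log\log s_n)^2}\sup_{x\in\R}|F_n(x)-\Lambda(x)|=\frac{25}{32e}.
\end{equation}
Moreover, for large $n$,
\begin{equation}\label{best}
\frac c{\log n}\le\inf_{a\in\R,\,b>0}\ \sup_{x\in\R}\big|\PP(R_n\le a+bx)-\Lambda(x)\big|\le\frac C{\log n}.
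\end{equation}
\end{thm}

For $A=i\Gamma$ with $\Gamma$ Hermitian, condition (R) follows from a single scalar inequality. Let $y_0>\lambda_{\max}(\Gamma)$ solve $\av{(y_0-\Gamma)^{-2}}=1$, and put $c_j=\av{(y_0-\Gamma)^{-j}}$.

\begin{thm}\label{main3}
Let $A=i\Gamma$. Assume \eqref{smooth}, \eqref{hypA} and $y_0-\lambda_{\max}(\Gamma)\ge1/C_0$. Then the conclusions of Theorem \ref{main2} hold for $R_n=\max_j\im\zeta_j$, with
$$r_n=y_0-c_1,\qquad b_n=\frac{c_3}{(c_4-c_3^2)^{1/2}},\qquad s_n=\frac{\sqrt n\,c_3^2}{8\pi^2(c_4-c_3^2)^{3/2}}.$$
\end{thm}

The assumption on $y_0$ holds when $\lambda_{\max}(\Gamma)$ has multiplicity proportional to $n$. Taking $\Gamma=\mp\gamma\Pi$, we obtain the Gumbel law for the narrowest and for the broadest resonance, at every coupling $\gamma>0$, whenever the fraction of open channels stays away from $0$ and $1$.

Our last result plays the role of Kostlan's observation in this setting. It turns the widths into a Hermitian statistic at finite $n$.

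\begin{thm}\label{main4}
Let $W$ be a GUE matrix and $\Gamma$ any Hermitian matrix. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $W+\Gamma$. Then the imaginary parts of the eigenvalues of $W+i\Gamma$ have, as an unordered collection, the same law as the level velocities $\{u_j^*\Gamma u_j\}_{j\le n}$.
\end{thm}

\begin{rmk}
Formulas \eqref{BE} and \eqref{best} confirm both parts of the suggestion of Ma and Wang in this class, where neither rotation invariance nor a determinantal formula is available. The bound \eqref{best} is the analogue of Hall's theorem \cite{Hal} on normal extremes. We do not treat the $W_1$ distance, real symmetric noise, discrete entries, or chiral ensembles with finite $v$.
\end{rmk}

\begin{rmk}
With the semicircle law in place of the spectral measure of $\Gamma$, Theorem \ref{main3} gives $r_n=b_n=\sqrt2$ and $s_n=\sqrt n/(8\pi^2)$. This agrees with the centering of the rightmost Ginibre eigenvalue in \cite{CESX}. Theorem \ref{main4} is a finite $n$ counterpart of the relation between Brown measure and free convolution found by Hall and Ho \cite{HH}.
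\end{rmk}

We remove eigenvalues one at a time, as in \cite{EKS}. This leaves integrals over eigenvectors and a moment of characteristic polynomials. For non-Hermitian noise this scheme was developed by Liu and Zhang \cite{LZ} and by Maltsev and Osman \cite{MO}. Two further difficulties arise here. With Hermitian noise the eigenvector integral has a term of the wrong sign in its exponent, which we control by a convexity argument. Also, we need relative asymptotics for a growing number of points at all mutual distances, and the integral for the characteristic polynomials then oscillates strongly.

Section 2 collects preliminary lemmas. Theorem \ref{main} is proved in Section 3 for the GUE and in Section 4 in general. Section 5 contains the proofs of the other three theorems.

We write $L=\log n$ and $K=\lceil(\log L)^2\rceil$. Both $x\lesssim y$ and $x=O_*(y)$ mean $|x|\le L^Cy$. The symbol $n^{o(1)}$ stands for a bound of the form $L^{CK^C}$. A quantity is \emph{negligible} if it is $O(e^{-cL^2})$; it stays so after multiplication by $n^{CK^2}$. We put $\|X\|_2^2=\av{XX^*}$, and $\Delta$ is the Vandermonde determinant. Matrices of size $N$ with $n-K\le N\le n$ will occur. For them we keep the normalization $\av\cdot=n^{-1}\Tr$ and the GUE variance $1/n$. Asymptotic statements hold for $n$ large.

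\section{Preliminaries}

In this section and the next, $W$ is a GUE matrix. For use in Section 4 we relax \eqref{hypA} to
\begin{equation}\label{hypA2}
\|A\|\lesssim1,\qquad\min_{y\in\R}\|\im A-y\|_2\gtrsim1 .
\end{equation}
A subscript $a$ means evaluation at $\omega_a$. Define
$$\alpha_{ab}=1-\av{G_aG_b},\qquad m_{ab}=1-\av{G_aG_b^*},\qquad\eta_{ab}=\av{G_aG_bG_b^*},$$
and, for $s\in\mathbb C$ and $\lambda\in\R$,
$$q(s,\lambda)=\re(\alpha s^2)+2\lambda\re(\eta s)-h\lambda^2/2 .$$

\begin{lem}\label{det}
The following hold at points with $\delta\ge0$ and $|\omega|+\|G\|\lesssim1$.
\begin{enumerate}
\item $z_a-z_b=(\omega_a-\omega_b)\alpha_{ab}$, where $|\alpha_{ab}|\le2$ and $\re\alpha_{ab}\gtrsim1$.
\item $-q(it,\lambda)\gtrsim t^2+\lambda^2$ for real $t,\lambda$, and $\sigma^2\gtrsim1$.
\item $m_{ab}=\delta_b+(\omega_a-\omega_b)\eta_{ab}$ and $\re m_{ab}\ge(\delta_a+\delta_b)/2$. If $|\eta_b|\gtrsim1$ and $\delta_b\le n^{-1/4}$, then $|\eta_{ab}|\gtrsim1$ and $|m_{ab}|\gtrsim|z_a-z_b|$.
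\end{enumerate}
If the assumptions hold with constants in place of powers of $L$, so do {\rm(1)} and {\rm(2)}.
\end{lem}

\begin{proof}
Both identities follow from $G_b-G_a=(\omega_a-\omega_b)G_aG_b$. We have
$$2\re\alpha_{ab}=\delta_a+\delta_b+\|G_a-G_b^*\|_2^2,\qquad G_a-G_b^*=G_a(\bar\omega_b-\omega_a+2i\im A)G_b^*.$$
Together with \eqref{hypA2} this gives (1). Since $\im G=G(\im A-\im\omega)G^*$,
$$-q(it,\lambda)=\delta t^2+\tfrac12\big\|G\big(\lambda+2t(\im A-\im\omega)\big)G^*\big\|_2^2\gtrsim t^2+\lambda^2.$$
The function $q(\cdot,1)$ has a saddle at $s=-\eta/\alpha$, with value $-\sigma^2/2$. Hence $-\sigma^2/2=\min_x\max_tq(x+it,1)\le\max_tq(it,1)$, which proves (2). These lower bounds do not use the bound on $\|G\|$.

Next, $2\re m_{ab}=\delta_a+\delta_b+|\omega_a-\omega_b|^2\|G_aG_b\|_2^2$. If $|\omega_a-\omega_b|\le L^{-C}$ with $C$ large, then $|\eta_{ab}|\ge|\eta_b|/2$. Otherwise $|m_{ab}|\gtrsim1$, and the identity gives $|\eta_{ab}|\gtrsim1$. Finally $|(\omega_a-\omega_b)\eta_{ab}|\le|m_{ab}|+\delta_b\le3|m_{ab}|$.
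\end{proof}

For an $N\times N$ matrix $B$ and a unit vector $w$, let $B^w$ be the compression of $B$ to $w^\perp$. Let $dw$ be the uniform probability measure on the unit sphere. Let $\mu_B(dz,dw)$ be the image of
$$\frac{n^{N-1}}{(N-1)!}\,e^{-n\|(1-ww^*)Bw\|^2}\sqrt{\frac n{2\pi}}\,e^{-np^2/2}\,dp\,dw,\qquad p\in\R,$$
under $z=w^*Bw+p$.

\begin{lem}\label{deflate}
Let $(\zeta_j,w_j)$ be the eigenvalues and unit eigenvectors of $B+W$, for any $B$ of any size. For measurable $\psi\ge0$ not depending on the phase of $w$,
$$\E\sum_j\psi\big(\zeta_j,w_j,(B+W)^{w_j}\big)=\int\mu_B(dz,dw)\,\E\Big[|\det(z-B^w-W')|^2\,\psi(z,w,B^w+W')\Big],$$
where $W'$ is a GUE matrix on $w^\perp$.
\end{lem}

\begin{proof}
The eigenvalues are almost surely simple, because the discriminant is a nonzero polynomial in $W$. The eigenvectors are the zeros of $[w]\mapsto(1-ww^*)(B+W)w$ on $\mathbb{CP}^{N-1}$, a space of volume $\pi^{N-1}/(N-1)!$. At a zero with eigenvalue $z$ the derivative is the complex linear map $(B+W)^w-z$. For fixed $w$, the variables $p=w^*Ww$, $(1-ww^*)Ww$ and $W^w$ are independent, and the second has density $(n/\pi)^{N-1}e^{-n\|\cdot\|^2}$. The Kac--Rice formula gives the claim.
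\end{proof}

Set $F_B(z_1,\dots,z_k)=\E\prod_a|\det(z_a-B-W)|^2$. Apply Lemma \ref{deflate} $k$ times, with $B_0=A$ and $B_j=B_{j-1}^{w_j}$. The $k$-th factorial moment measure of the eigenvalues is then
\begin{equation}\label{rhok}
\rho_k(dz)=|\Delta(z)|^2\int_{w_1,\dots,w_k}F_{B_k}(z_1,\dots,z_k)\prod_{j=1}^k\mu_{B_{j-1}}(dz_j,dw_j).
\end{equation}
The next lemma is a form of the duality of Br\'ezin and Hikami \cite{BH}.

\begin{lem}\label{dual}
Let $S$ be a $2k\times2k$ GUE matrix with entries of variance $1/n$. For every matrix $\mathbf B$ on $\mathbb C^{2k}\otimes\mathbb C^N$,
$$\E\det(\mathbf B-1\otimes W)=\E\det(\mathbf B+iS\otimes1).$$
\end{lem}

\begin{proof}
The two sides arise from $\det\mathbf B$ by applying the exponentials of
$$\frac1{2n}\sum\partial_{(a,j),(a,l)}\partial_{(b,l),(b,j)}\qquad\text{and}\qquad-\frac1{2n}\sum\partial_{(a,j),(b,j)}\partial_{(b,l),(a,l)} .$$
These operators commute. They agree on the determinant, since exchanging the column indices of two derivatives changes its sign.
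\end{proof}

\begin{lem}\label{lclt}
Let $T$ be Hermitian with $\|T\|\lesssim1$ and $\min_y\|T-y\|_2\gtrsim1$. Let $x$ be a centered complex Gaussian vector with covariance $H/n$, and let $p_H$ be the density of $(\|x\|^2,x^*Tx)$. Then $p_H\lesssim n\|H^{-1}\|^2$. If $\|H\|+\|H^{-1}\|\lesssim1$, then also:
\begin{enumerate}
\item $p_H$ differs by $O_*(n^{1/2})$ from the Gaussian density with the same mean and covariance;
\item for $\|O\|\lesssim1$, the event $|x^*Ox-\av{OH}|>n^{-1/4}$ contributes at most $e^{-n^{1/3}}$ to $p_H$.
\end{enumerate}
\end{lem}

\begin{proof}
The characteristic function at $(u_1,u_2)$ is $\det(1-in^{-1}H^{1/2}(u_1+u_2T)H^{1/2})^{-1}$. At least $nL^{-C}$ singular values of $u_1+u_2T$ exceed $L^{-C}|u|$. So its modulus is at most
$$\big(1+L^{-C}\|H^{-1}\|^{-2}|u|^2/n^2\big)^{-nL^{-C}}.$$
Fourier inversion gives the first claim. A Taylor expansion on $|u|\le L^{C}\sqrt n$ gives (1).

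For (2) we may treat the Hermitian matrices $\pm\re O$ and $\pm\im O$ separately, with threshold $n^{-1/4}/2$. For Hermitian $O$, bound the indicator by $\exp\{n^{2/3}(x^*Ox-\av{OH}-n^{-1/4}/2)\}$. The tilted measure is Gaussian with covariance $(H^{-1}-n^{-1/3}O)^{-1}/n$ and total mass $\exp(O_*(n^{1/3})-n^{5/12}/2)$. Now apply the first claim.
\end{proof}

\section{Proof of Theorem \ref{main} when $W$ is Gaussian}

We prove the following slightly stronger statement.

\begin{prop}\label{gauss}
Assume \eqref{hypA2} and fix $\varepsilon>0$. Let $D$ be a Borel set of points $z(\omega)$ with $|\omega|+\|G\|\lesssim1$, $|\eta|+\delta\gtrsim1$ and $\theta\ge\varepsilon\sqrt L$. Suppose $\nu(D)\le2(\log L)^{3/2}$. Then the eigenvalues in $D$ are within total variation distance $\epsilon_n$ of the Poisson process with intensity $\varrho$.
\end{prop}

Let $\Omega_0$ be the set of $\omega$ corresponding to $D$. On it $\delta\gtrsim n^{-1/2}$, by Lemma \ref{det}. Let
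$$\Omega=\{\omega\in\Omega_0:\ \delta\le L^{C_1}n^{-1/2}\},$$
where $C_1$ is a large constant.

Let $B$ be a compression of $A$ of codimension at most $K$. We call $B$ \emph{regular} at $\omega$ if $G_B=(\omega-B)^{-1}$ has norm at most $L^{C_2}$. The constant $C_2$ is fixed in Section \ref{corr} and does not depend on $C_1$. The matrix $G_B\oplus0-G$ has rank at most $K$. So replacing $G$ by $G_B$ changes the normalized trace of a product of boundedly many resolvents by $O_*(1/n)$. The symbols $g,\delta,\alpha,\eta,\sigma,\theta$ always refer to $A$. Put
$$\cE_B(z)=e^{n\re g^2}|\det(\omega-B)|^2,\qquad z=z(\omega).$$

\subsection{Estimate on the eigenvector integral}

Since $\im B$ is not scalar, we can write $\mu_B(dz,dw)=\mu_B(z,dw)\,d^2z$.

\begin{lem}\label{bos}
\begin{enumerate}
\item If $C_1$ is large and $\omega\in\Omega_0\setminus\Omega$, the total mass of $\cE_A(z)\mu_A(z,\cdot)$ is at most $e^{-L^2}$.
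\item If $\omega\in\Omega$ and $B$ is regular at $\omega$, the total mass of $\cE_B(z)\mu_B(z,\cdot)$ is
$$\big(1+O_*(n^{-1/2})\big)\frac{\sqrt n\,e^{-\theta^2/2}}{\pi\sqrt{2\pi}\,|\alpha|\sigma}.$$
For $\|O\|\lesssim1$, the set $\{w:|w^*Ow-\av{OG_BG_B^*}|>2n^{-1/4}\}$ carries a negligible fraction of this mass.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{An exact formula.} The measure $\mu_B(z,\cdot)$ lives on the set where $p=w^*(z-B)w$ is real. There, for $\gamma=a+it$ with any real $t$,
\begin{align*}
-\|(1-ww^*)Bw\|^2-\tfrac12p^2&=-\|(z-B)w\|^2+\tfrac12p^2,\\
-\|(z-B)w\|^2+2ap-2a^2&=-\|(z-\gamma-B)w\|^2-\re\gamma^2 .
\end{align*}
Also $e^{np^2/2}=\sqrt{2n/\pi}\int_\R e^{2nap-2na^2}da$. Put $Y=z-\gamma-B$. For real $\lambda$ with $Y^*Y+\lambda>0$, set
$$H=(Y^*Y+\lambda)^{-1},\qquad\cF(\gamma,\lambda)=\re\gamma^2+\av{\log(Y^*Y+\lambda)}-\lambda .$$
For $x$ as in Lemma \ref{lclt}, the density of $(\|x\|^2,x/\|x\|)$ at $(1,w)$ is
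$$\frac{n^N}{(N-1)!}\det(H^{-1})\,e^{-n\lambda-n\|Yw\|^2}.$$
Taking $T=\im(z-B)$, we find that the total mass of $\mu_B(z,\cdot)$ is
\begin{equation}\label{exact}
\frac1\pi\int_\R e^{-n\cF(a+it,\lambda)}\,p_H(1,0)\,da .
\end{equation}
Here $t$ and $\lambda$ may be chosen freely for each $a$. The mass of a set of vectors $w$ is obtained by restricting $p_H$ to the event that $x/\|x\|$ lies in that set.

Let $\cF_0=\cF(g,0)=n^{-1}\log\cE_B(z)$. For $|s|+|\lambda|\le L^{-C}$, Taylor's formula gives
\begin{equation}\label{taylor}
\cF(g+s,\lambda)=\cF_0-\delta\lambda+q(s,\lambda)+O_*\Big((|s|+|\lambda|)^3+\frac{|s|+|\lambda|}n\Big),
\end{equation}
together with the corresponding expansion of the gradient.

\emph{Convexity.} Let $\cF^+(a)=\max\{\cF(a+it,\lambda):t\in\R,\ \lambda\ge0\}$. At a maximizer $\partial_\lambda\cF=\av H-1\le0$, with equality if $\lambda>0$. Hence $\lambda\le1$. We also have $YHY^*\le1$. So $\partial_t\cF=0$ and the Cauchy--Schwarz inequality give $|t|\le|\av{HY}|\le1$. Thus $\cF^+$ is continuous, and $p_H\lesssim n(1+a^4)$ at the maximizer. Moreover $\av{(H\re Y)^2}\le\av{HYHY^*}\le\av H$, and therefore
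$$\partial_a^2\cF=2+2\av H-4\av{(H\re Y)^2}\ge2-2\av H\ge0$$
at the maximizer. So at every point $\cF^+$ is touched from below by a smooth function with nonnegative second derivative. It follows that $\cF^+(a)+\varepsilon'a^2$ minus an affine function has no local maximum, for any $\varepsilon'>0$. Hence $\cF^+$ is convex.

Apply $\log X\le X-1$ to $X=G_B^*(Y^*Y+\lambda)G_B$. For $\lambda\ge0$ this gives
$$\cF(g+it,\lambda)-\cF_0\le O_*(|t|/n)-\delta(t^2+\lambda)/2 .$$
So $\cF^+(\re g)\le\cF_0+1/n$. Let $L^Cn^{-1/2}\le r\le L^{-C}$ with $C$ large. By \eqref{taylor}, $\cF^+(\re g\pm r)\ge\cF_0+r^2\re\alpha/2$. By convexity, $\cF^+(a)\ge\cF_0+r|a-\re g|\re\alpha/4$ for $|a-\re g|\ge r$. This range therefore contributes to \eqref{exact} at most
\begin{equation}\label{outer}
n^C\,\cE_B(z)^{-1}e^{-nr^2\re\alpha/4}.
\end{equation}

\emph{Proof of} (1). Take $r=\delta L^{-2C}$ with $C$ large. For $|a-\re g|\le r$ choose $t=\im g$ and $\lambda=-\delta L^{-C}$. Then $\cF\ge\cF_0+\delta^2L^{-C}/2$ by \eqref{taylor}. Since $n\delta^2\ge L^{2C_1}$, this and \eqref{outer} prove (1).

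\emph{Proof of} (2). Take $r=L^Cn^{-1/2}$, with $C$ so large that \eqref{outer} is a negligible fraction of the claimed mass. For $|a-\re g|\le r$ choose $(t,\lambda)$ to maximize $q(\gamma-g,\lambda)-\delta\lambda$. By Lemma \ref{det}(2) the maximizer exists, and $|\gamma-g|+|\lambda|\lesssim n^{-1/2}$. The identities
$$\E\|x\|^2-1=\partial_\lambda\cF,\qquad2\,\E x^*Tx=2t\,\partial_\lambda\cF-\partial_t\cF$$
show that the mean of $(\|x\|^2,x^*Tx)$ is $(1,0)+O_*(1/n)$. Its covariance has determinant $(Q+O_*(n^{-1/2}))/(4n^2)$, where $Q=2h\re\alpha-4(\im\eta)^2$ is the Hessian determinant of $q$ in $(t,\lambda)$. Lemma \ref{lclt}(1) gives
$$p_H(1,0)=\big(1+O_*(n^{-1/2})\big)\frac n{\pi\sqrt Q}.$$
The critical point of $q(s,\lambda)-\delta\lambda$ is at $s=-\lambda\eta/\alpha$, $\lambda=-\delta/\sigma^2$, and the critical value is $\delta^2/(2\sigma^2)$. The full Hessian determinant is $4|\alpha|^2\sigma^2$. Hence, for some $a_*=\re g+O_*(\delta)$,
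$$\max_{t,\lambda}(q-\delta\lambda)=\frac{\delta^2}{2\sigma^2}+\frac{2|\alpha|^2\sigma^2}Q(a-a_*)^2 .$$
Integrating over $a$ in \eqref{exact} gives the stated mass. The last assertion follows from Lemma \ref{lclt}(2), since $H=G_BG_B^*+O_*(n^{-1/2})$ in this range.
\end{proof}

\subsection{Estimate on the characteristic polynomials}

For $z=(z_1,\dots,z_k)$ put
$$\mathrm{err}(z)=n^{-1/4}+\max_{a<b}\big(1+\sqrt n|z_a-z_b|\big)^{-1}.$$

\begin{lem}\label{fer}
Let $k\le K$, and let $B$ be regular at $\omega_1,\dots,\omega_k\in\Omega_0$.
\begin{enumerate}
\item For every unit vector $w$, $F_{B^w}(z)\le n^{Ck^2}\prod_a\cE_B(z_a)$.
\item If all the $\omega_a$ lie in $\Omega$, then
$$\frac{F_B(z)}{\prod_a\cE_B(z_a)}=\frac{1+O(n^{o(1)}\mathrm{err}(z))}{\prod_{a<b}|\alpha_{ab}m_{ab}|^2}\prod_a\frac{\sqrt{2\pi n}}{|\alpha_a|\sigma_a}\,e^{\theta_a^2/2}\big(1-\Phi(\theta_a)\big).$$
\end{enumerate}
\end{lem}

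\begin{proof}
Let $\mathbf G$ be block diagonal, with the blocks $G_B(\omega_a)$ followed by their adjoints. Let $\mathbf g=\mathrm{diag}(g_1,\dots,g_k,\bar g_1,\dots,\bar g_k)$, and write $S$ also for $S\otimes1$. Apply Lemma \ref{dual} and shift the contour from $S$ to $S+i\mathbf g$. Then $F_B/\prod\cE_B$ is the integral, with the GUE normalizing constant, of
$$I(S)=\exp\Big(-\frac n2\Tr S^2-in\Tr\mathbf gS\Big)\det(1+i\mathbf GS).$$
The two traces here are over $\mathbb C^{2k}$. The inequality $|\det(1+T)|\le\exp(\re\Tr T+\frac12\Tr T^*T)$ gives, with $\delta_*=\min_a\delta_a\gtrsim n^{-1/2}$,
\begin{equation}\label{global}
|I(S)|\le\exp\Big(-\frac{n\delta_*}4\Tr S^2+O_*(\|S\|)\Big)\le2\exp\Big(-\frac{n\delta_*}8\Tr S^2\Big).
\end{equation}

\emph{Proof of} (1). Let $P=1\otimes ww^*$. The compression of $\mathbf M=\mathbf G^{-1}+iS$ to $\ker P$ has determinant $\det((1-P)\mathbf M+P)$. So passing from $B$ to $B^w$ replaces $1+i\mathbf GS$ by $1+i\mathbf GS+E$, where $E=\mathbf GP(1-\mathbf M)$ has rank at most $2k$. Bound the $2k$ largest singular values by the norm, and the others by interlacing and $x\le e^{(x^2-1)/2}$. Then \eqref{global} holds with the extra factor $(L^C(1+\|S\|))^{2k}$. Integration proves (1).

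\emph{Proof of} (2). Write
$$S=\begin{pmatrix}n^{-1/2}U&n^{-1/4}X\\n^{-1/4}X^*&n^{-1/2}V\end{pmatrix},\qquad X_{ab}=\sqrt{t_{ab}}\,e^{i\phi_{ab}} .$$
Normalize $dU$ by $\int e^{-\Tr U^2/2}dU=1$, do the same for $dV$, and let $d\phi$ be a probability measure. Then $F_B/\prod\cE_B=n^{k^2/2}\int I\,dU\,dV\,d\phi\,dt$.

Let $T_0$ be a large power of $L$. By \eqref{global} we may restrict to $t_{ab}\le T_0$ and $\|U\|,\|V\|\le n^{1/4}T_0$, with a negligible error. In this region $\|S\|\lesssim n^{-1/4}$, and
$$I=\exp\Big(-\sqrt n\sum_{a,b}m_{ab}t_{ab}+\chi\Big),$$
where
\begin{equation}\label{chi}
\chi=-\frac12\sum_{a,b}\big(\alpha_{ab}|U_{ab}|^2+\bar\alpha_{ab}|V_{ab}|^2\big)-\frac i3\Tr(\mathbf GS)^3-\frac14\Tr(\mathbf GS)^4+O_*(n^{-1/4}).
\end{equation}
Every cubic term contains an entry of $U$ or $V$. So the last three terms of \eqref{chi} are $O_*(1+\|U\|+\|V\|)$. Since $\re\alpha_{ab}\gtrsim1$, we may restrict further to $\|U\|,\|V\|\le T_1$, a larger power of $L$.

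The coefficients $\sqrt n\,m_{ab}$ may be large and almost imaginary, so we cannot yet drop the error in \eqref{chi}. Let $\Psi(t)=\int e^\chi\,dU\,dV\,d\phi$ over the restricted region. Regard $X_{ab}$ and $\bar X_{ab}$ as independent complex variables. Within distance $1$ of the region, $\chi$ is holomorphic in them and is $O_*(1)$. So $\chi$ changes by at most $1$ when each of them moves by $L^{-C}$. The angular average is even in each $\sqrt{t_{ab}}$, and hence $\Psi$ is holomorphic in $t$ near $[0,T_0]^{k^2}$. Use Cauchy's estimate on polydiscs of radius $L^{-2C}$, and then \eqref{global}. For any derivative $\partial^\beta$ of order at most two in each variable, we get
\begin{equation}\label{cauchy}
\Big|e^{-\sqrt n\sum m_{ab}t_{ab}}\,\partial^\beta\Psi(t)\Big|\le n^{o(1)}\exp\Big(-\frac{\sqrt n\,\delta_*}4\sum t_{ab}\Big).
\end{equation}
Integrate by parts twice in each $t_{ab}$ with $a\ne b$. By \eqref{cauchy} the boundary terms at $T_0$ are negligible. By Lemma \ref{det}(3), $\sqrt n|m_{ab}|\gtrsim1+\sqrt n|z_a-z_b|$. Therefore
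\begin{equation}\label{parts}
\int I=\prod_{a\ne b}\frac1{\sqrt n\,m_{ab}}\Big[\int_{[0,T_0]^k}e^{-\sqrt n\sum\delta_at_a}\,\Psi(\mathrm{diag}\,t)\,dt+O\big(n^{o(1)}\mathrm{err}(z)\big)\Big].
\end{equation}

For diagonal $X$, the last three terms of \eqref{chi} equal
$$-i\sum_at_a(\eta_aU_{aa}+\bar\eta_aV_{aa})-\frac12\sum_ah_at_a^2+O_*(n^{-1/4}).$$
As $|I|\le2$, dropping this error now costs only $n^{-1/4+o(1)}$. We carry out the Gaussian integrals over $U$ and $V$ and remove the cutoffs. The integral in the bracket of \eqref{parts} becomes
$$\prod_{a<b}|\alpha_{ab}|^{-2}\prod_a\frac1{|\alpha_a|}\int_0^\infty e^{-\sqrt n\,\delta_at-\sigma_a^2t^2/2}\,dt .$$
This is at least $n^{-o(1)}$. The last integral equals $\sqrt{2\pi}\,\sigma_a^{-1}e^{\theta_a^2/2}(1-\Phi(\theta_a))$, and $m_{ba}=\bar m_{ab}$. This proves (2).
\end{proof}

\subsection{The correlation functions}\label{corr}

By \eqref{rhok} with $k=1$ and the first parts of Lemmas \ref{bos} and \ref{fer}, the expected number of eigenvalues in $z(\Omega_0\setminus\Omega)$ is negligible. So is the $\nu$-measure of this set, if $C_1$ is large. We may therefore assume $D=z(\Omega)$.

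Suppose that $B=B_{b-1}$ is regular at every point of $\Omega$, and that $\omega_b\in\Omega$. Call $w=w_b$ \emph{good} if, for all $\omega\in\Omega$,
\begin{gather*}
\big|w^*G_B(\omega)w-\av{G(\omega)G_bG_b^*}\big|\le3n^{-1/4},\\
\|G_B(\omega)w\|+\|G_B(\omega)^*w\|\le4\|G(\omega)\| .
\end{gather*}
Apply Lemma \ref{bos}(2) to $O=G_B$, $G_B^*G_B$ and $G_BG_B^*$ on an $n^{-1}$-net of $\Omega$. It shows that the other vectors carry a negligible fraction of $\mu_B(z_b,\cdot)$.

We have $G_{B^w}\oplus0=G_B-G_Bww^*G_B/(w^*G_Bw)$. By Lemma \ref{det}(3), a good step increases $\sup_\Omega\|G_B\|$ by at most $L^C$, with $C$ independent of $C_1$ and $C_2$. We fix $C_2$ so that regularity survives $K$ good steps. By Cramer's rule, a good step also satisfies
\begin{equation}\label{ratio}
\frac{\cE_{B_b}(z_a)}{\cE_{B_{b-1}}(z_a)}=\big|w_b^*G_{B_{b-1}}(\omega_a)w_b\big|^2=|\eta_{ab}|^2\big(1+O_*(n^{-1/4})\big).
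\end{equation}

Let $k\le K$. Consider the part of $\rho_k(D^k)$ in which $w_j$ is the first vector that is not good. To bound it, apply Lemma \ref{deflate} only $j$ times and count the remaining eigenvalues by $n^{k-j}$. By Lemma \ref{fer}(1), Lemma \ref{bos}(2) and \eqref{ratio}, this part is negligible.

When all the vectors are good, the factors $\cE$ in \eqref{rhok} combine to $\prod_a\cE_{B_k}(z_a)/\cE_{B_{a-1}}(z_a)$. By \eqref{ratio} this is $(1+O_*(n^{-1/4}))\prod_{a\le b}|\eta_{ab}|^2$. The one-point factors of Lemmas \ref{bos}(2) and \ref{fer}(2), together with $|\eta_a|^2$, multiply to $\varrho(z_a)$. By Lemma \ref{det}, the factor belonging to a pair $a<b$ is
$$\frac{|z_a-z_b|^2|\eta_{ab}|^2}{|\alpha_{ab}m_{ab}|^2}=\Big|1-\frac{\delta_b}{m_{ab}}\Big|^2=1+O_*(\mathrm{err}(z)).$$
So the good part of $\rho_k$ has density $(1+O(n^{o(1)}\mathrm{err}(z)))\prod_a\varrho(z_a)$.

On $D$ we have $\varrho\lesssim n^{1-\varepsilon^2/2}$. Hence the part of $D$ in any disc of radius $n^{-1/2+\varepsilon^2/6}$ has $\nu$-measure $O_*(n^{-\varepsilon^2/6})$. Since $\nu(D)^k\le n^{o(1)}$, it follows that
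\begin{equation}\label{L1}
\|\rho_k-\nu^{\otimes k}\|_{\mathrm{TV}(D^k)}\le n^{-c},\qquad k\le K,
\end{equation}
with $c=c(\varepsilon)>0$.

\subsection{The Poisson approximation}

Let $\psi$ be a measurable function of finite configurations $Z\subset D$, with values in $[0,1]$. By M\"obius inversion, $\psi(Z)=\sum_{Y\subset Z}\hat\psi(Y)$ with $|\hat\psi(Y)|\le2^{|Y|}$. Truncate this sum to $|Y|<K$. The error is zero if $|Z|<K$. Otherwise it is at most
$$1+\sum_{j<K}2^j\binom{|Z|}j\le4^K\binom{|Z|}K .$$
By \eqref{L1}, the expectations of $\psi$ for the eigenvalues and for the Poisson process differ by at most
$$e^2n^{-c}+2\cdot4^K\big(\nu(D)^K+1\big)/K!\le\epsilon_n/2 .$$
This proves Proposition \ref{gauss}.\qed

\section{Proof of Theorem \ref{main} for general $W$}

We extract a small Gaussian component from $W$ and absorb the rest into $A$. The first lemma uses the reverse heat flow of Erd\H os, P\'ech\'e, Ram\'irez, Schlein and Yau \cite{EPRSY}.

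\begin{lem}\label{heat}
There are $t\in[L^{-C},1/2]$ and a matrix $W'$, built like $W$ from i.i.d.\ variables bounded by $L^C$ with mean $O(n^{-10})$ and variance $1+O(n^{-10})$, with the following property. If $W^G$ is an independent GUE matrix, then $W$ is within total variation distance $1/n$ of $\sqrt{1-t}\,W'+\sqrt t\,W^G$.
\end{lem}

\begin{proof}
Let $\mathcal Lf=f''+(xf)'$. By \eqref{smooth}, $|\mathcal L^jf|\le(Cj(1+|x|))^{Cj}f$, and so $\|\mathcal L^jf/f\|_{L^2(f)}\le(Cj)^{Cj}$. Take $J=\lceil L\rceil$ and $f_1=\sum_{j<J}(-u\mathcal L)^jf/j!$. Differentiating $e^{u\mathcal L}f_1$ in $u$ gives
$$\|e^{u\mathcal L}f_1-f\|_1\le u^J\|\mathcal L^Jf\|_1/J! .$$
Choose a power $x_0$ of $L$ with $\int_{|x|>x_0}x^4f\le n^{-40}$. Then choose $u=L^{-C}$ with $C$ large. The right side above is at most $n^{-20}$. Also $\|f_1/f\|_{L^2(f)}\le2$, and $f_1\ge f/2$ on $[-x_0,x_0]$.

The moments of $f_1$ of orders $0,1,2$ are $1,0,1$, because those of $\mathcal L^jf$ vanish for $j\ge1$. Restrict $f_1$ to $[-x_0,x_0]$ and normalize it. By the Cauchy--Schwarz inequality, this changes it by $O(n^{-20})$ in $L^1((1+x^2)dx)$. Use the result as the entry density of $W'$, and take $t=1-e^{-2u}$.
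\end{proof}

We need the following result of Bandeira, Boedihardjo and van Handel \cite{BBvH} and of Brailovskaya and van Handel \cite{BvH}. Let $Y$ be an $N\times N$ Hermitian matrix such that $Y-\E Y$ is a sum of independent centered Hermitian matrices of norm at most $R$. Put $\varsigma^2=\|\E(Y-\E Y)^2\|$ and $\mathsf v^2=\|\mathrm{Cov}\,Y\|$. Let $Y_{\rm free}$ be the operator-valued semicircular element with the same mean and covariance. Then, with probability at least $1-2Ne^{-u}$, every eigenvalue of $Y$ is within
\begin{equation}\label{free}
C\big((\mathsf v\varsigma)^{1/2}(\log N)^{3/4}+\mathsf vu^{1/2}+R^{1/3}\varsigma^{2/3}u^{2/3}+Ru\big)
\end{equation}
of the spectrum of $Y_{\rm free}$. For Gaussian $Y$ this holds with $R=0$.

\begin{lem}\label{traces}
Let $s=1-t$, $x=1-\delta$ and $y=1-\alpha$. With probability $1-O(1/n)$ the following holds for all $\omega$ corresponding to points of $\mathcal D_n$. The matrix $\mathsf G=(\omega+sg-A-\sqrt s\,W')^{-1}$ satisfies $\|\mathsf G\|\lesssim1$. Up to errors $O(n^{-9/10})$,
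\begin{gather*}
\av{\mathsf G}=g,\qquad\av{\mathsf{GG}^*}=\frac x{1-sx},\qquad\av{\mathsf G^2}=\frac y{1-sy},\\
\av{\mathsf G^2\mathsf G^*}=\frac\eta{(1-sy)(1-sx)^2},\qquad\av{(\mathsf{GG}^*)^2}=\frac1{(1-sx)^4}\Big(h+2s\re\frac{\eta^2}{1-sy}\Big).
\end{gather*}
\end{lem}

\begin{proof}
Standardizing the entries changes $W'$ by $O(n^{-8})$ in norm, so we may assume that they are standardized. By a net argument, it suffices to prove the claims for a fixed $\omega$ with probability $1-O(n^{-10})$.

\emph{The norm.} We use a Fock space factorization in the manner of Haagerup \cite{Hag}. The free counterpart of $W'$ is $\ell+\ell^*$, where the creation operator $\ell$ satisfies $\ell^*O\ell=\av O$ for every $n\times n$ matrix $O$. Hence
$$\omega+sg-A-\sqrt s(\ell+\ell^*)=(1-\sqrt s\,\ell^*G)\,G^{-1}\,(1-\sqrt s\,G\ell).$$
Also $\|G\ell\|^2=\|\ell^*G\|^2=1-\delta\le1$. So for every $s\le1-t$ the inverse of this operator has norm at most $4C_0/t^2$. Apply \eqref{free} with $u=L^3$ to the Hermitian dilation. Here $\varsigma\le1$ and $\mathsf v+R\lesssim n^{-1/2}$. Thus $\|\mathsf G\|\lesssim1$ outside an event of negligible probability. The same holds for the GUE and for every standardized entry law bounded by $L^C$.

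\emph{The Gaussian case.} We follow characteristics, as in \cite{vSW}. Replace $\sqrt s\,W'$ by a Hermitian Brownian motion $\mathsf B_s$, $0\le s\le1-t$. By a net in $s$, the norm bound holds along the whole path. It\^o's formula gives
$$d\mathsf G=\mathsf G\,d\mathsf B\,\mathsf G+(\av{\mathsf G}-g)\mathsf G^2ds .$$
Call the five traces $\mathsf g,\mathsf x,\mathsf y,\mathsf e,\mathsf h$, in the order listed. The drift of $\mathsf g$ is $(\mathsf g-g)\mathsf y$. Up to $O_*(|\mathsf g-g|)$, the other four drifts are
$$\mathsf x^2,\qquad\mathsf y^2,\qquad(\mathsf y+2\mathsf x)\mathsf e,\qquad4\mathsf x\mathsf h+2\re\mathsf e^2 .$$
The formulas in the lemma solve these equations without noise. The martingale parts have quadratic variation $O_*(n^{-2})$, so they are $O_*(1/n)$ outside a negligible event.

Stop when one of the five errors reaches $n^{-1/2}$. Until then, each error satisfies a linear integral inequality with coefficient at most $5/(1-s)$. Its forcing is $O_*(1/n)$ plus $O_*(1)$ times the preceding errors. Gronwall's lemma loses a factor $t^{-5}\lesssim1$ at each stage. So all the errors stay $O_*(1/n)$.

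\emph{Comparison.} Write $\mathsf G=Z^{-1}$ and replace it by $(Z^*Z+n^{-2})^{-1}Z^*$. This is a block of the resolvent of the dilation of $Z$ at $i/n$, so its norm is always at most $n$. It equals $\mathsf G+O_*(n^{-2})$ when $\|\mathsf G\|\lesssim1$. Let $\psi$ be one of the five traces after this replacement. Negligible events may now be ignored in expectations. The norm bound persists when one entry is changed.

As in \cite{KY}, interpolate linearly between the entry law of $W'$ and a Gaussian law truncated at $L$ and standardized. Fourth derivatives of $\psi$ in $x_{jk}$ are $O_*(n^{-3})$, and the first two moments agree. So the derivative of $\E\psi$ along the interpolation is
$$O_*\Big(\E\sum_{j,k}|\partial_{x_{jk}}^3\psi|+\frac1n\Big).$$
For $j\ne k$, the third derivative is a bounded sum of terms, each equal to $n^{-5/2}$ times a product of three entries of matrices of norm $O_*(1)$. Each of the indices $j,k$ occurs three times, so one of these entries is off-diagonal. Since $\sum_{j,k}|Y_{jk}|\le n^{3/2}\|Y\|$ for any matrix $Y$, the derivative is $O_*(1/n)$.

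Finally, resampling $x_{jk}$ changes $\psi$ by $O_*(n^{-3/2}(|Y_{jk}|+|Y_{kj}|)+n^{-2})$, for a matrix $Y$ with $\|Y\|\lesssim1$ that does not depend on $j,k$. The squares of these changes sum to $O_*(n^{-2})$. By the moment form of the Efron--Stein inequality \cite{BBLM}, $\|\psi-\E\psi\|_{L^p}$ is at most $C_p$ times the $L^p$ norm of the square root of this sum. So it is $O_*(1/n)$ for every fixed $p$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
First suppose $\nu(D)\le(\log L)^{3/2}$. By Lemma \ref{heat} we may replace $A+W$ by $\sqrt t(\hat A+W^G)$, where $\hat A=(A+\sqrt{1-t}\,W')/\sqrt t$. Condition on a realization of $W'$ that satisfies Lemma \ref{traces} and $\|W'\|\le3$. By \eqref{free} the latter fails with negligible probability. Then $\hat A$ satisfies \eqref{hypA2}.

Let $z=z(\omega)\in D$. The resolvent of $\hat A$ at $\hat\omega=(\omega+(1-t)g)/\sqrt t$ is $\sqrt t\,\mathsf G$. Put $d=t+(1-t)\alpha$. Up to errors $O_*(n^{-9/10})$, the quantities attached to $\hat A$ satisfy
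$$\hat z=\frac z{\sqrt t},\qquad\hat\delta=\frac\delta{t+(1-t)\delta},\qquad\hat\alpha=\frac\alpha d .$$
Since $|\hat\alpha|\gtrsim1$, we can move $\hat\omega$ by $O_*(n^{-9/10})$ to make the first equality exact. We have $\hat\delta\ge\delta/2$ and $|\hat\eta|+\hat\delta\gtrsim1$.

Where $\delta>n^{-2/5}$, both $\theta$ and $\hat\theta$ exceed $n^{1/11}$, and both intensities are negligible. Where $\delta\le n^{-2/5}$, Lemma \ref{traces} gives, up to $O_*(n^{-2/5})$,
$$\hat\eta=\frac\eta{\sqrt t\,d},\qquad\hat\sigma^2=\frac1{t^2}\Big(h+2\re\Big[\frac{(1-t)\eta^2}d+\frac{t\eta^2}{\alpha d}\Big]\Big)=\frac{\sigma^2}{t^2}.$$
Hence $\hat\theta=\theta+O_*(n^{-3/10})$ and $t^{-1}\hat\varrho(z/\sqrt t)=(1+O_*(n^{-1/5}))\varrho(z)$. Proposition \ref{gauss} therefore applies to $\hat A$ and $D/\sqrt t$. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. This proves the first assertion.

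If $\nu(D)>(\log L)^{3/2}$, apply the first assertion to a subset of $D$ with $\nu$-measure exactly $(\log L)^{3/2}$. It shows that both terms in the second assertion are $O(\epsilon_n)$.
\end{proof}

\section{Proofs of Theorems \ref{main2}, \ref{main3} and \ref{main4}}

\subsection{Proof of Theorem \ref{main2}}

By Lemma \ref{heat} and \eqref{free}, $\|W\|\le3$ with probability $1-O(1/n)$. So only the region $|z|\le C_0+4$ matters. If $\delta=0$ then $\|G\|\ge1$, and therefore $|\xi_i|\le C_0+2$.

By Lemma \ref{det}(1), $\omega$ is a holomorphic function of $z$ in a disc of fixed radius around $\xi_i$. The functions $\delta,\eta,\alpha,\sigma$ have bounded derivatives there. By (R), the gradient of $\delta$ at $\xi_i$ is normal to $\{\varphi=r_n\}$, and its length $2|\eta/\alpha|$ is at least $1/C_0$. Thus $b_n$ is the normal derivative of $\delta/\sigma$, and $b_n$ and the $\kappa_i$ lie between $c$ and $C$. Moreover, throughout the region in (R) we have $|\eta|+\delta\ge c$ and
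$$\theta\ge c\sqrt n\,\big(\varphi-r_n+\min_i|z-\xi_i|^2\big).$$
For $u\ge\sqrt L/2$, the set
$$D_u=\{z:\ \sqrt n\,b_n(\varphi(z)-r_n)>u,\ |z|\le C_0+4\}$$
is therefore contained in $\mathcal D_n$, once $C_0$ in the definition of $\mathcal D_n$ is enlarged.

Near $\xi_i$ use the coordinate $x=\sqrt n\,b_n(\varphi-r_n)$, and let $y$ be $(\sqrt n\,\kappa_i)^{1/2}$ times arc length. For $x\ge0$ and $x+y^2\le L^2$, we have $\theta=x+y^2/2+O_*(n^{-1/4})$ and
$$\varrho\,d^2z=\big(1+O_*(n^{-1/4})\big)\frac{n^{1/4}b_n}{4\pi\sqrt{\kappa_i}}\big(1-\Phi(x+y^2/2)\big)\,dx\,dy .$$
The rest of $D_u$ has negligible measure. Thus $\nu(D_u)=(1+O_*(n^{-1/4}))\sqrt{s_n}\,\Xi(u)$ up to a negligible error, and Theorem \ref{main} gives \eqref{allorders} for $u\ge\sqrt L/2$. By Laplace's method, for an absolute constant $k_0$,
\begin{equation}\label{Xi}
\Xi(u)=u^{-5/2}e^{-u^2/2}\big(1+k_0u^{-2}+O(u^{-4})\big),\qquad u\to\infty .
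\end{equation}
At $u=\sqrt L/2$, both terms in \eqref{allorders} are therefore $O(\epsilon_n)$. Monotonicity covers all smaller $u$.

Put $l=\log s_n$ and $l_1=\frac54\log l$. For $|x|\le2l_1$, \eqref{allorders} and \eqref{Xi} give
$$F_n(x)=\Lambda\Big(x+\frac{(x-l_1)^2+O(l_1)}{2l}\Big)+O(\epsilon_n).$$
By monotonicity, $|F_n-\Lambda|=O(l^{-5/2})$ for $|x|>2l_1$. The function $\Lambda'$ decays exponentially and has maximum $\Lambda'(0)=1/e$. Hence $\sup|F_n-\Lambda|=(1+o(1))\,l_1^2/(2el)$, which is \eqref{BE}.

Let $u_*$ solve $\sqrt{s_n}\,\Xi(u_*)=1$, so that $u_*^2\sim l$. Let $\tilde F(x)$ be the probability in \eqref{allorders} at $u=u_*+x/u_*$. For $|x|\le2l_1$,
$$\tilde F(x)=\Lambda\Big(x+\frac{x^2+5x}{2u_*^2}+O\Big(\frac{1+x^2}{u_*^4}\Big)\Big)+O(\epsilon_n).$$
This gives the upper bound in \eqref{best}. The second difference of $\Lambda^{-1}\circ\tilde F$ at the points $-1,0,1$ is $(1+o(1))/l$, whereas that of an affine function is zero. The function $\Lambda^{-1}$ is Lipschitz near the three values of $\tilde F$ involved. The lower bound follows.\qed

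\subsection{Proof of Theorem \ref{main3}}

We verify (R), with a larger $C_0$, for $\varphi=\im z$, $p=1$ and $\xi_1=ir_n=z(iy_0)$. Write $\omega=a+i(y_0-u)$, and set
$$B_0=y_0-\Gamma,\quad B=B_0-u,\quad H=(a^2+B^2)^{-1},\quad T=B_0+B,\quad Q=HB_0^{-2}.$$
Then $\delta=1-\av H$, $\im z=y_0-u-\av{BH}$ and $H-B_0^{-2}=Q(uT-a^2)$. Let $\bar T=\av{QT}/\av Q$ and $V=\av{Q(T-\bar T)^2}$. Using $2=\delta+\av H+\av{B_0^{-2}}$, we obtain
\begin{gather}
\delta=\av{Q(a^2-uT)},\label{id1}\\
2(r_n-\im z)=u\delta+\av{QT(uT-a^2)}=uV+(u-\bar T)\delta .\label{id2}
\end{gather}
If $\delta\ge0$, then $|z-\omega|\le1$. If moreover $z$ is bounded, then $Q\ge c$, $\av Q\le C$ and, by \eqref{hypA}, $V\ge c$.

When $\delta=0$, \eqref{id1} forces $u\ge0$, and \eqref{id2} gives $\im z\le r_n$. The image of $\{\delta\ge0\}$ under $z(\cdot)$ is closed, and the image of $\{\delta>0\}$ is open. By connectedness the former contains the half-plane $\im z\ge r_n$. Take $z$ in this half-plane, of bounded modulus.

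Suppose $u\ge0$. The first form of \eqref{id2} gives $u\le Ca^2$. So $\omega$ stays away from the spectrum of $i\Gamma$, and $\|G\|\le C$. The second form gives $u+\im z-r_n\le C\delta$, and then \eqref{id1} gives $a^2\le C\delta$.

Suppose $u<0$. Then $\|G\|\le C_0$, and \eqref{id1} gives $|u|+a^2\le C\delta$. Now \eqref{id2} gives $\im z-r_n\le C\delta$.

In both cases $|z-\xi_1|^2\le4(a^2+u^2)\le C\delta$. This proves (R) in the region $|z|\le\|A\|+4$, which is the only part of (R) used above.

At $\omega=iy_0$ we have $\alpha=2$, $\eta=-ic_3$ and $h=c_4$. Hence $\sigma^2=c_4-c_3^2$ and $b_n=c_3/\sigma$. With $s=\omega-iy_0$, we have $z-\xi_1=2s+ic_3s^2+O(|s|^3)$. Along the line $z=\xi_1+x$ this gives $a=x/2+O(|x|^3)$ and $u=c_3x^2/8+O(|x|^3)$. Thus
$$\delta=c_4a^2-2c_3u+O(|x|^3)=\sigma^2x^2/4+O(|x|^3).$$
So $\kappa_1=\sigma/2$, which yields the formula for $s_n$.\qed

\subsection{Proof of Theorem \ref{main4}}

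Apply Lemma \ref{deflate} $n$ times to $A=\beta\Gamma$, where $\beta\in\{1,i\}$. Let $U=(w_1,\dots,w_n)$ be a Schur basis of $W+\beta\Gamma$, with uniformly random order of the eigenvalues and uniformly random phases. Put $y_j=w_j^*\Gamma w_j$. The density of $U$ with respect to Haar measure is
$$C_n\exp\Big(-n\sum_{k>j}|w_k^*\Gamma w_j|^2\Big)\,\E|\Delta(\beta y+p)|^2 .$$
Here $p$ has independent $N(0,1/n)$ coordinates, and $C_n$ does not depend on $\beta$. For $\beta=i$ this is the representation of Fyodorov and Khoruzhenko \cite{FK}.

For $\beta=1$ and for $\beta=i$, the expectation is obtained by applying, respectively,
$$e^{(\nabla_y+\nabla_{y'})^2/2n}\qquad\text{and}\qquad e^{-(\nabla_y-\nabla_{y'})^2/2n}$$
to $\Delta(y)\Delta(y')$, and then setting $y'=y$. Since $\Delta$ is harmonic, both operators act on this product as $e^{\nabla_y\cdot\nabla_{y'}/n}$. So $U$ has the same law in the two cases. For $\beta=i$, the $y_j$ are the imaginary parts of the eigenvalues. For $\beta=1$, the $w_j$ are the eigenvectors of $W+\Gamma$. The proof is complete.\qed

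\end{document}
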